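# TRUNCATED $l_{1-2}$ MODELS FOR MATRIX COMPLETION AT THE OPTIMAL SAMPLING RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether it is safe to leave the leading singular values unpenalized in matrix completion, where the restricted isometry property (RIP) fails and an unobserved entry can grow at bounded cost. We prove that it is. Given $O(\mu rn\log n)$ random entries of a $\mu$-incoherent matrix of rank $r$, with high probability that matrix minimizes, among all completions, the sum of the $k$ smallest singular values for every $k$ at once. Consequently, it is the unique global minimizer of the truncated $l_{1-2}$ metric at every truncation level $t<r$, and this recovery is stable under small noise. It also minimizes every symmetric, concave, nondecreasing function of the singular values. The sampling rate is optimal up to a constant and does not depend on the condition number, and the range of $t$ is exact.

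**Key words.** majorization, matrix completion, nonconvex metric, null space property, truncated $l_{1-2}$ minimization, truncated nuclear norm.

**AMS subject classifications.** 15A83, 15A42, 90C26, 94A12

## 1. Introduction

We consider the recovery of a matrix $\bar X\in\mathbb R^{m\times n}$ of rank $r$, where $1\le r<m\le n$, from its entries in an index set $\Omega$. Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero, and call $X$ a *completion* if $\mathcal P_\Omega(X)=\mathcal P_\Omega(\bar X)$. The standard convex model is

$$\min_X\ \|X\|_*\quad\text{subject to}\quad \mathcal P_\Omega(X)=\mathcal P_\Omega(\bar X).\tag{1.1}$$

Following [5, 6, 13, 17], Chen [8] showed that $O(\mu rn\log^2n)$ random entries suffice for (1.1) to recover a $\mu$-incoherent matrix. Ding and Chen [11] reduced this to $O(\mu rn\log n\log(2\mu r))$. Recently, Hariri [14] and Yan et al. [20] reached $O(\mu rn\log n)$, which matches the lower bound in [6].

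Nonconvex metrics often perform better in practice. Two of them are the truncated nuclear norm [15] and the truncated $l_{1-2}$ metric of Ma, Lou, and Huang [16]:

$$\|X\|_{t,*}:=\sum_{i>t}\sigma_i(X),\qquad \|X\|_{t,*-F}:=\sum_{i>t}\sigma_i(X)-\Big(\sum_{i>t}\sigma_i^2(X)\Big)^{1/2}.$$

For data $B$ supported on $\Omega$, the two models of [16] read

$$\min_X\ \|X\|_{t,*-F}\quad\text{subject to}\quad\|\mathcal P_\Omega(X)-B\|_F\le\tau,\tag{1.2}$$

$$\min_X\ \lambda\|X\|_{t,*-F}+\tfrac12\|\mathcal P_\Omega(X)-B\|_F^2.\tag{1.3}$$

All matrix experiments in [16] concern completion, but the existence and recovery theorems there assume the RIP. That assumption fails as soon as one entry is missing, because $\ker\mathcal P_\Omega$ then contains a matrix of rank one. Related analyses of nonconvex metrics [7, 12, 19, 21] also rest on the RIP or on uniform null space properties. Guarantees for nonconvex completion algorithms, such as [3, 18], restrict the rank and do not compare $\bar X$ with arbitrary completions.

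The obstacle is not only technical. The metric $\|\cdot\|_{t,*-F}$ stays bounded when an unobserved entry tends to infinity, and in the limit it ignores the row and column of that entry. Thus $\bar X$ has to compete with completions that are arbitrarily large and coherent. This leads to our question: *how many entries make $\bar X$ optimal at all truncation levels simultaneously?*

We show that the order needed by any method is already enough. With $O(\mu rn\log n)$ random entries, with high probability,

$$\sum_{i>t}\sigma_i(X)\ \ge\ \sum_{i>t}\sigma_i(\bar X)\qquad\text{for every completion $X$ and every $t\ge0$},\tag{1.4}$$

with a quantitative gap when $X\ne\bar X$ and $t\le r$. The case $t=0$ is the optimal nuclear norm theorem of [14, 20], which we do not use. The full family (1.4) gives exact recovery by (1.2), by the truncated nuclear norm, and by all Schatten quasi-norms, on one event. To our knowledge, no guarantee at this rate has been published for the global minimizers of these models.

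The proof has two parts. The deterministic part shrinks the large rows and columns of $X-\bar X$, which preserves its zeros on $\Omega$. This step is inspired by the coherence-reducing reweighting of Cohen et al. [10]. The probabilistic part proves one inequality on the whole of $\ker\mathcal P_\Omega$, by encoding a kernel element as a short list of greedy corrections. Charging the corrections at all accuracies to one potential, and then counting the lists, is a device used by Burstein, Iosevich, and Krause [2] for Fourier sampling. Our potential is the log-determinant, which Christiano [9] used to remove a logarithm from regret bounds in online learning.

Section 2 fixes notation and gives an example in which truncation fails. Section 3 states the main results, and Section 4 draws a consequence for the algorithm of [16]. Section 5 concludes. Proofs are in the appendices.

## 2. Notation and toy example

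### 2.1. Notation

Singular values are ordered decreasingly, and $\sigma_0:=\infty$. We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius, and nuclear norms. Let $\bar X=U\Sigma V^T$ be an economy SVD, and put

$$\mathcal N(H):=(I-UU^T)H(I-VV^T).$$

The matrix $\bar X$ is *$\mu$-incoherent* if the squared row norms of $U$ and $V$ are at most $\mu r/m$ and $\mu r/n$, respectively.

Let $\|G\|_{\rm rc}$ be the largest Euclidean norm of a row or column of $G$. This norm was used for completion in [8]. Its dual is

$$\|H\|_{{\rm rc}*}=\min_{H=H_1+H_2}\Big\{\sum_i\|e_i^TH_1\|_2+\sum_j\|H_2e_j\|_2\Big\}\ \ge\ \|H\|_F.\tag{2.1}$$

We use the following standard facts [1]:

- $\sigma_i(AB)\le\sigma_i(A)\|B\|_2$ and $\|AB\|_*\le\|A\|_F\|B\|_F$.
- $\|X\|_{t,*}=\min\{\|X-L\|_*:\operatorname{rank}L\le t\}$.
- (Pinching.) The nuclear norm of a $2\times2$ block matrix is at least the sum of the nuclear norms of its diagonal blocks.

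### 2.2. A toy example

One might expect truncated metrics to succeed whenever both the nuclear norm and the rank do. Consider

$$X(x)=\begin{bmatrix}x&4&0\\4&0&1\\0&1&0\end{bmatrix},\qquad\bar X=X(0),$$

where only $x$ is unobserved. The singular values of $\bar X$ are $\sqrt{17},\sqrt{17},0$, and $\det X(x)=-x$. Let $z=(1,0,-4)^T/\sqrt{17}$. Pairing $X(x)$ with the orthogonal matrices $\bar X/\sqrt{17}\pm zz^T$ gives $\|X(x)\|_*\ge\|\bar X\|_*+|x|/17$. On the other hand, as $|x|\to\infty$, the inverse of $X(x)$ tends to $e_2e_3^T+e_3e_2^T$, so $\sigma_2$ and $\sigma_3$ tend to $1$.

TABLE 2.1. *Behavior of four metrics in the toy example.*

| Metric | Value at $\bar X$ | Limit at infinity | Recovers $\bar X$ |
|---|---|---|---|
| nuclear norm | $2\sqrt{17}$ | $\infty$ | yes |
| $l_{1-2}$, $t=0$ | $2\sqrt{17}-\sqrt{34}\approx2.42$ | $2$ | no |
| truncated nuclear norm, $t=1$ | $\sqrt{17}$ | $2$ | no |
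| rank | $2$ | $3$ | yes |

Table 2.1 shows that (1.4) does not follow from the success of (1.1), even when $\bar X$ is also the only completion of rank $r$.

## 3. Theory of truncated $l_{1-2}$ completion

Section 3.1 gives two deterministic lemmas. Section 3.2 contains the recovery theorems, and Section 3.3 treats general concave metrics.

### 3.1. Preliminary results

We study truncation through the capped nuclear norm

$$f_\theta(X):=\sum_i\min\{\sigma_i(X),\theta\},\qquad\theta>0.$$

**LEMMA 3.1.** *The function $f_\theta$ has the following properties.*

(a) *$f_\theta(X+Y)\le f_\theta(X)+f_\theta(Y)$. Moreover, $f_\theta(D_1XD_2)\le f_\theta(X)$ whenever $\|D_1\|_2,\|D_2\|_2\le1$.*

(b) *If $0\prec R\preceq I$, then $f_\theta(RY)\ge f_\theta(Y)-2\theta\operatorname{tr}(I-R^2)$. The same bound holds for $YR$.*

(c) *Let $U,V$ be any matrices with $r$ orthonormal columns, with $\mathcal N$ defined from them. For $M=UYV^T$ and any $H$,*
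$$f_\theta(M+H)\ge f_\theta(M)+\|\mathcal N(H)\|_*-\|U^THV\|_*-\frac{\|H\|_F^2}{2\theta}.$$

The quadratic term makes (c) useless for distant completions. The next lemma removes it by rescaling $H$.

**LEMMA 3.2.** *Suppose that all rows of $U$ and $V$ have norm at most $\gamma$. For every $H$ and $\theta>0$, there are diagonal matrices $D_1,D_2$ such that $H':=D_1HD_2$ satisfies $\|H'\|_F\ge\min\{\|H\|_F,\gamma\theta\}$ and*

$$f_\theta(\bar X+H)\ge f_\theta(\bar X)+\|\mathcal N(H')\|_*-18\gamma\|H'\|_{{\rm rc}*}.$$

Both lemmas are proved in Appendix A.

### 3.2. Exact and stable recovery

If $H$ vanishes on $\Omega$, so does $D_1HD_2$. This suggests the following substitute for the RIP.

**DEFINITION 3.3.** *The pair $(\bar X,\Omega)$ has the row-column null space property RC$(\gamma)$ if all rows of $U$ and $V$ have norm at most $\gamma$ and*

$$\|\mathcal N(H)\|_*\ge20\gamma\|H\|_{{\rm rc}*}\qquad\text{whenever }\mathcal P_\Omega(H)=0.\tag{3.1}$$

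We first show that the property holds at the optimal rate.

**THEOREM 3.4.** *There is an absolute constant $c_0>0$ for which the following holds. Let $\bar X$ be a fixed $\mu$-incoherent matrix of rank $r$, and let $\Omega$ contain each entry independently with probability*

$$p\ \ge\ c_0^{-2}\,\frac{\mu r\log n}{m}.\tag{3.2}$$

*Then, with probability at least $1-n^{-3}$, RC$(\gamma)$ holds with $\gamma=c_0\sqrt{p/\log n}$.*

All remaining results are deterministic. The first is the quantitative form of (1.4), which is trivial for $t>r$.

**THEOREM 3.5.** *Under RC$(\gamma)$, every completion $X$ satisfies, for all $0\le t\le r$,*

$$\|X\|_{t,*}\ge\|\bar X\|_{t,*}+2\gamma\min\{\|X-\bar X\|_F,\ \gamma\sigma_t(\bar X)\}.\tag{3.3}$$

**THEOREM 3.6.** *Assume RC$(\gamma)$ and $\|\mathcal P_\Omega(\bar X)-B\|_F\le\tau$.*

(a) *If $0\le t<r$, then every completion $X$ satisfies*
$$\|X\|_{t,*-F}\ge\|\bar X\|_{t,*-F}+\frac\gamma2\min\{\|X-\bar X\|_F,\ \gamma\sigma_{t+1}(\bar X)\}.$$
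*In particular, $\bar X$ is the unique solution of (1.2) when $\tau=0$.*

(b) *If $t\ge r$, $\tau=0$, and some entry is unobserved, then the solution set of (1.2) is unbounded.*

(c) *If $t<r$ and $8\sqrt m\,\tau<\gamma^2\sigma_{t+1}(\bar X)$, then (1.2) has a solution, and every solution obeys*
$$\|X-\bar X\|_F\le(2+8\sqrt m/\gamma)\,\tau.$$

(d) *Let $\kappa:=\tau+2\sqrt m\,\lambda$. If $t<r$ and $\kappa^2<\lambda\gamma^2\sigma_{t+1}(\bar X)$, then (1.3) has a solution, and every solution obeys*
$$\|X-\bar X\|_F\le2\kappa+\kappa^2/(\lambda\gamma).$$

Theorem 3.4 is proved in Appendix B, and Theorems 3.5 and 3.6 in Appendix C.

*Remark 3.1.* Condition (3.2) asks for $c_0^{-2}\mu rn\log n$ entries in expectation. For $m=n$ and $\mu r\log n=o(n)$, this order is necessary in the worst case for any method [6, Theorem 1.7]. Our proof gives $c_0=10^{-6}$. We have not optimized this value, and the theorem does not address the matrix sizes tested in [16].

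*Remark 3.2.* Under the RIP, moderately overestimating $t$ is harmless [16, Theorem 3.7(a)]. Parts (a) and (b) show that completion has an exact transition between $t=r-1$ and $t=r$. This agrees with the instability of fixed levels $t>r-1$ reported in [16, Section 5.2].

*Remark 3.3.* For random sampling, the error in (c) is $O(\sqrt{m\log n/p}\,\tau)$. This is within a factor $\sqrt{\log n}$ of the bound of Candès and Plan [4] for the nuclear norm. Some restriction on $\tau$ is unavoidable: if $\tau\ge\|B\|_F$, every matrix supported on one unobserved entry solves (1.2).

### 3.3. General concave metrics

Inequality (1.4) is a weak majorization relation, so it does not depend on a choice of penalty.

**COROLLARY 3.7.** *Assume RC$(\gamma)$. Let $\phi:[0,\infty)^m\to\mathbb R$ be symmetric, concave, and nondecreasing in each variable. Then $\bar X$ minimizes $\phi(\sigma(X))$ over all completions. It is the unique minimizer if*

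$$\phi(\sigma_1(\bar X),\dots,\sigma_r(\bar X),\epsilon,0,\dots,0)>\phi(\sigma(\bar X))\qquad\text{for all }\epsilon>0.\tag{3.4}$$

The proof is in Appendix C.

*Remark 3.4.* Uniqueness holds for $\sum_i\psi(\sigma_i)$ whenever $\psi$ is concave, nondecreasing, and nonconstant. This covers the rank, Schatten quasi-norms, logarithmic penalties, SCAD, and MCP. It also holds for $\sum_iw_i\sigma_i$ with $0\le w_1\le\dots\le w_m$ and $w_{r+1}>0$. The penalty may be chosen after seeing the data. For vectors, Tran and Webster [19] used majorization and a condition like (3.4) under the uniform null space property.

## 4. Difference of convex functions algorithm

The algorithm in [16] linearizes the second term of $\|X\|_{t,*-F}=\|X\|_*-\|X\|_{t,*+F}$. Here $\|\cdot\|_{t,*+F}$ is a norm [16, Lemma 3.1(b)], and it is dominated by $\|\cdot\|_*$. With exact constraints, one step is

$$X^{k+1}\in\arg\min\{\|X\|_*-\langle Y^k,X\rangle:\ X\text{ is a completion}\}.\tag{4.1}$$

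The subgradient $Y^k$ is obtained from $X^k$ by replacing its nonzero singular values with numbers in $[0,1]$ that depend on the current level $t^k$.

**THEOREM 4.1.** *Assume RC$(\gamma)$. If $\|Y^k\|_{\rm rc}\le18\gamma$, then $\bar X$ is the unique solution of (4.1). If $X^k\in\{0,\bar X\}$, then all later iterates equal $\bar X$, for any choice of the levels.*

The proof is in Appendix C. Thus one step from any sufficiently incoherent iterate is exact, even if that iterate depends on $\Omega$ and is far from $\bar X$.

## 5. Conclusions

At the optimal order of sampling, an incoherent low-rank matrix minimizes every tail sum of singular values among its completions. This yields existence, exact recovery, and stability for truncated $l_{1-2}$ completion, and exact recovery for a broad class of concave metrics. By the lower bound in [6], nonconvex metrics can improve on the nuclear norm by at most a constant factor in worst-case sample size. We have not determined that factor.

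## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* We have
$$f_\theta(X)=\min_t\{t\theta+\|X\|_{t,*}\}=\min_L\{\theta\operatorname{rank}L+\|X-L\|_*\},$$
which gives subadditivity. Contractions do not increase singular values. This proves (a).

For (b), split the SVD of $RY$ as $L+S$, where $L$ contains the singular values exceeding $\theta$. Then $\|S\|_2\le\theta$ and $f_\theta(RY)=\theta\operatorname{rank}L+\|S\|_*$. Let $\rho_i\in(0,1]$ be the eigenvalues of $R$. Since $Y=R^{-1}L+S+(R^{-1}-I)S$, part (a) gives
$$f_\theta(Y)\le f_\theta(RY)+\theta\sum_i\min\{1,\rho_i^{-1}-1\}.$$
Now use $\min\{1,\rho^{-1}-1\}\le2(1-\rho)\le2(1-\rho^2)$. The bound for $YR$ follows by transposition.

For (c), work in orthonormal bases extending the columns of $U$ and $V$. The upper left block of $X:=M+H$ is $A:=Y+U^THV$, and $f_\theta(A)\ge f_\theta(M)-\|U^THV\|_*$ by (a). Using the SVD of $A$, write $A=A_0+A_1$, with singular values $\min\{\sigma_i(A),\theta\}$ and $(\sigma_i(A)-\theta)_+$, respectively. Pinching gives

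$$\|X\|_*\ge f_\theta(A)+\|A_1\|_*+\|\mathcal N(H)\|_*.\tag{A.1}$$

Suppose that $X$ has $q$ singular values exceeding $\theta$. Obtain $G$ from $X$ by replacing these with $1$ and the others with $0$. The upper left block $G_{11}$ has at most $q$ nonzero singular values, all at most $1$. Hence $\delta:=q-\|G_{11}\|_*\ge0$, and the inequality $1-s^2\le2(1-s)$ gives $q-\|G_{11}\|_F^2\le2\delta$. Outside the upper left block, $X$ agrees with $H$. Therefore

$$\begin{aligned}\|X\|_*-f_\theta(X)=\langle G,X\rangle-q\theta&\le\|A_1\|_*+\theta\|G_{11}\|_*+\|H\|_F\sqrt{q-\|G_{11}\|_F^2}-q\theta\\&\le\|A_1\|_*+\|H\|_F\sqrt{2\delta}-\theta\delta\\&\le\|A_1\|_*+\|H\|_F^2/(2\theta).\end{aligned}$$

Subtracting this from (A.1) proves (c). □

*Proof of Lemma 3.2.* Consider diagonal matrices $D_1,D_2$ with diagonal entries in $(0,1]$, and minimize
$$\tfrac12\|D_1HD_2\|_F^2-\gamma^2\theta^2(\log\det D_1+\log\det D_2).$$
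The minimum exists, since the objective tends to infinity when a diagonal entry tends to zero. By the first-order conditions, every row and column of $H'=D_1HD_2$ has norm at most $\gamma\theta$, with equality whenever its weight is less than $1$. So either $H'=H$ or $\|H'\|_F\ge\gamma\theta$, which is the first claim.

Put $\varepsilon:=\|H'\|_F/\theta$. At most $\varepsilon^2/\gamma^2$ rows, and at most $\varepsilon^2/\gamma^2$ columns, have weight less than $1$. Take polar decompositions $D_1U=\tilde UR_1$ and $D_2V=\tilde VR_2$, so that $0\prec R_1,R_2\preceq I$. If $d_i$ are the diagonal entries of $D_1$, then
$$\operatorname{tr}(I-R_1^2)=\sum_i(1-d_i^2)\|U^Te_i\|_2^2\le\varepsilon^2.$$
Since $(1-s)^2\le1-s^2$ on $[0,1]$, this trace bounds both $\|U-D_1U\|_F^2$ and $\|\tilde U-D_1U\|_F^2$. Hence
$$\|\tilde U-U\|_F\le2\varepsilon,\qquad\|\tilde U\tilde U^T-UU^T\|_F\le4\varepsilon.$$
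The same estimates hold for $V$.

Define $\tilde{\mathcal N}$ from $\tilde U,\tilde V$. Lemma 3.1(b) and the inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ give

$$\begin{aligned}f_\theta(D_1\bar XD_2)=f_\theta(R_1\Sigma R_2)&\ge f_\theta(\bar X)-4\theta\varepsilon^2,\\ \|\tilde U^TH'\tilde V\|_*&\le\|U^TH'V\|_*+4\theta\varepsilon^2,\\ \|\tilde{\mathcal N}(H')\|_*&\ge\|\mathcal N(H')\|_*-8\theta\varepsilon^2.\end{aligned}$$

Applying Lemma 3.1(a), and then Lemma 3.1(c) with $\tilde U,\tilde V$, we obtain
$$f_\theta(\bar X+H)\ge f_\theta(D_1\bar XD_2+H')\ge f_\theta(\bar X)+\|\mathcal N(H')\|_*-\|U^TH'V\|_*-17\theta\varepsilon^2.$$

It remains to bound the last two terms. If $\|W\|_2\le1$, then $\|UWV^T\|_{\rm rc}\le\gamma$. By duality,

$$\|U^TZV\|_*\le\gamma\|Z\|_{{\rm rc}*}\qquad\text{for every }Z.\tag{A.2}$$

Also, $\theta\varepsilon^2=\langle H',H'\rangle/\theta\le\gamma\|H'\|_{{\rm rc}*}$, because $\|H'\|_{\rm rc}\le\gamma\theta$. □

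## Appendix B. Proof of Theorem 3.4

We need two lemmas. The first approximates a positive semidefinite matrix at all accuracies, with a total cost that depends only on its trace.

**LEMMA B.1.** *Let $\mathcal Z\subset\mathbb R^N$ be finite and let $K\succeq0$. Suppose that $\|z\|_2\le1$ and $z^TKz\le1$ for all $z\in\mathcal Z$. Then there are integers $q_l\ge0$ and matrices $Q_l\succ0$, for $l=0,1,\dots$, such that*

(a) *$Q_l-I$ is a sum of $q_l$ terms $\xi zz^T$, with $z\in\mathcal Z$ and $\xi\in\{\pm2^{-l'}/10:0\le l'\le l\}$;*

(b) *$|z^T(Q_l^{-1}-I-K)z|\le2^{-l}$ for all $z\in\mathcal Z$;*

(c) *$\sum_l4^{-l}q_l\le27\operatorname{tr}K$.*

*Proof.* For $Q\succ0$, let
$$\Phi(Q):=\operatorname{tr}(Q(I+K))-\log\det Q.$$
Then $\Phi(I)=N+\operatorname{tr}K$ and $\Phi(Q)\ge\operatorname{tr}Q-\log\det Q\ge N$.

Start from $Q=I$ and run stages $l=0,1,\dots$, with $\eta:=2^{-l}$ at stage $l$. For $z\in\mathcal Z$, put $a:=z^T(I+K)z\le2$ and $b:=z^TQ^{-1}z$. Whenever $1+\xi b>0$, we have $Q+\xi zz^T\succ0$ and
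$$\Phi(Q+\xi zz^T)-\Phi(Q)=\xi a-\log(1+\xi b).$$
As long as some $z$ has $|a-b|>\eta$, make one of the following updates.

- If $b>a+\eta$, take $\xi=\eta/10$. The change in $\Phi$ is at most $\xi a-\log(1+\xi(a+\eta))\le-\xi\eta+\frac92\xi^2$.
- If $b<a-\eta$, take $\xi=-\eta/10$. Then $|\xi|b\le1/5$, and the change is at most $-|\xi|(a-b)+\xi^2b^2\le-|\xi|\eta+4\xi^2$.

In both cases $\Phi$ decreases by at least $\eta^2/20$, so the stage ends. Let $Q_l$ be the matrix at its end, and let $q_l$ count all updates made so far. Then (a) and (b) hold.

With $q_{-1}:=0$, the total decrease of $\Phi$ gives $\sum_l4^{-l}(q_l-q_{l-1})\le20\operatorname{tr}K$. The sum in (c) is $4/3$ times this sum. □

In the rest of this appendix, rows are labelled $1,\dots,m$ and columns $m+1,\dots,m+n$. The letter $i$ denotes a row, $j$ a column, and $x,y$ either. Let $u_i\in\mathbb R^r$ be the corresponding row of $U$, and $u_j\in\mathbb R^r$ the corresponding row of $V$.

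**LEMMA B.2.** *Suppose that $\|u_x\|_2\le\gamma$ for all $x$, and let $\Omega$ contain each entry independently with probability $p$. With probability at least $1-n^{-3}$, the following holds for all $S\in\mathbb R^{m\times n}$ and all $c_x\in\mathbb R^r$. If the matrix*

$$H_{ij}=S_{ij}+\langle c_i,u_j\rangle+\langle c_j,u_i\rangle\tag{B.1}$$

*vanishes on $\Omega$, then*

$$\|H\|_{{\rm rc}*}\le\Gamma\Big(\|S\|_*+\gamma\sum_x\|c_x\|_2\Big),\qquad\Gamma:=11000\sqrt{\frac{\log n}{p}}.$$

*Proof.* By homogeneity, assume $\|S\|_*+\gamma\sum_x\|c_x\|_2=1$. Steps 1–3 apply to every such representation and do not involve $\Omega$.

*Step 1: levels.* Using an SVD, write $S_{ij}=\langle a_i,a_j\rangle$ with $\sum_i\|a_i\|_2^2=\sum_j\|a_j\|_2^2=\|S\|_*$. Let $k(x)$ be the largest integer $k\ge0$ such that
$$4^{-k}\ge\max\{\|a_x\|_2^2,\ \gamma\|c_x\|_2,\ 1/(m+n)\}.$$
These maxima are at most $1$ and sum to at most $3$. With $n_k:=|\{x:k(x)\le k\}|$, it follows that

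$$\sum_x4^{-k(x)}\le12,\qquad\sum_{k\ge0}4^{-k}n_k=\frac43\sum_x4^{-k(x)}\le16.\tag{B.2}$$

The vectors $\hat a_x:=2^{k(x)}a_x$ and $\hat c_x:=4^{k(x)}\gamma c_x$ have norm at most $1$.

*Step 2: positive semidefinite matrices.* We work in $\mathbb R^{m+n}\oplus\bigoplus_x\mathbb R^{1+r}$. For each $(i,j)$, define

- $z^\pm_{ij1}:=\frac12(e_i\pm e_j)$ in the first summand;
- $z^\pm_{ij2}:=\frac12(1,\pm u_j/\gamma)$ in the summand indexed by $i$;
- $z^\pm_{ij3}:=\frac12(1,\pm u_i/\gamma)$ in the summand indexed by $j$.

These form a set $\mathcal Z$ of at most $6n^2$ vectors of norm at most $1$. It depends only on $U$, $V$, and $\gamma$. For a symmetric matrix $K$, put
$$K[i,j,s]:=(z^+_{ijs})^TKz^+_{ijs}-(z^-_{ijs})^TKz^-_{ijs}.$$
Note that $I[i,j,s]=0$.

Let $\chi_k(x)$ be $1$ if $k(x)\le k$ and $0$ otherwise, and let $\zeta_x:=(1,\hat c_x)$. Define
$$K_k:=\big[\chi_k(x)\chi_k(y)\langle\hat a_x,\hat a_y\rangle\big]_{x,y}\ \oplus\ \bigoplus_x\chi_k(x)\,\zeta_x\zeta_x^T.$$
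Then $K_k\succeq0$, $\operatorname{tr}K_k\le3n_k$, and $z^TK_kz\le1$ on $\mathcal Z$. In particular, $|K_k[i,j,s]|\le1$. Lemma B.1 provides matrices $Q_{k,l}$ and integers $q_{k,l}$ with

$$\big|Q_{k,l}^{-1}[i,j,s]-K_k[i,j,s]\big|\le2\cdot2^{-l},\qquad\sum_l4^{-l}q_{k,l}\le81n_k.\tag{B.3}$$

*Step 3: encoding the large entries.* For a pair $(i,j)$, put
$$k_0:=\min\{k(i),k(j)\},\quad k_1:=\max\{k(i),k(j)\},\quad k_2:=k(i),\quad k_3:=k(j).$$
Then (B.1) can be rewritten as
$$g_{ij}:=2^{k_0}H_{ij}=\sum_{s=1}^3\alpha_sK_{k_s}[i,j,s],$$
where $\alpha_1:=2^{-k_1}$ and $\alpha_s:=2^{k_0-2k_s}$ for $s=2,3$. We have $\alpha_s\le2^{-k_s}$, so $|g_{ij}|\le3$.

For $0\le l\le L:=\lceil\log_2n\rceil$, define
$$g^{(l)}_{ij}:=\sum_{s:\,k_s\le l}\alpha_s\,Q^{-1}_{k_s,\,l-k_s}[i,j,s],\qquad W_l:=\{(i,j):|g_{ij}^{(l)}|>6\cdot2^{-l}\}.$$
An omitted term has modulus at most $2^{-l}$. By (B.3), a retained term has error at most $2\cdot2^{-l}$. Thus $|g_{ij}^{(l)}-g_{ij}|\le6\cdot2^{-l}$, and

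$$\{(i,j):|g_{ij}|>12\cdot2^{-l}\}\ \subseteq\ W_l\ \subseteq\ \{(i,j):H_{ij}\ne0\}.\tag{B.4}$$

Form a word $\pi_l$ from the following letters:

- the integer $l$;
- the pair $(x,k(x))$ for each $x$ with $k(x)\le l$;
- the triple $(k,z,\xi)$ for each term $\xi zz^T$ of $Q_{k,l-k}-I$, for $0\le k\le l$.

This word determines the matrices $Q_{k,l-k}$ and which terms are retained. It also determines their coefficients, since $k_0$ is known as soon as one of $k(i),k(j)$ is at most $l$. Hence $W_l$ is a fixed function of $\pi_l$.

Since $L+1\le n$, the alphabet has at most $n+2n^2+12n^4\le n^8$ letters. The length of the word is $|\pi_l|=1+n_l+\sum_{k\le l}q_{k,l-k}$. By (B.2) and (B.3),

$$\sum_{l=0}^L4^{-l}|\pi_l|\le\frac43+16+81\cdot16\le1314.\tag{B.5}$$

*Step 4: a union bound.* A fixed set with more than $12q\log n/p$ elements misses $\Omega$ with probability at most $n^{-12q}$. There are at most $n^{8q}$ words of length $q$, and $\sum_{q\ge1}n^{-4q}\le n^{-3}$. So, with probability at least $1-n^{-3}$, every set that is encoded by a word $\pi$ and misses $\Omega$ has at most $12|\pi|\log n/p$ elements.

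Assume this event, and let $H$ vanish on $\Omega$. By (B.4), every $W_l$ misses $\Omega$. Grouping the entries of $g$ by dyadic size and using (B.5), we get
$$\sum_{i,j}g_{ij}^2\le mn(12\cdot2^{-L})^2+\sum_{l=1}^L(24\cdot2^{-l})^2|W_l|\le144+576\cdot1314\cdot\frac{12\log n}p\le\frac{10^7\log n}p.$$

Finally, let $\|G\|_{\rm rc}\le1$. By Cauchy–Schwarz and (B.2),
$$\langle G,H\rangle^2\le\Big(\sum_{i,j}G_{ij}^2\big(4^{-k(i)}+4^{-k(j)}\big)\Big)\sum_{i,j}g_{ij}^2\le\frac{12\cdot10^7\log n}{p}\le\Gamma^2.$$
Taking the supremum over $G$ completes the proof. □

*Proof of Theorem 3.4.* Take $c_0=10^{-6}$. By (3.2), all rows of $U$ and $V$ have norm at most $\gamma$, so Lemma B.2 applies. Assume its conclusion, and let $\mathcal P_\Omega(H)=0$.

Choose $H=H_1+H_2$ attaining the minimum in (2.1). Let $c_i$ be the rows of $H_1V$ and $c_j$ the columns of $U^TH_2$. Then $\sum_x\|c_x\|_2\le\|H\|_{{\rm rc}*}$, and (B.1) holds with
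$$\begin{aligned}S&=H-H_1VV^T-UU^TH_2\\&=\mathcal N(H)+UU^TH_1(I-VV^T)+(I-UU^T)H_2VV^T.\end{aligned}$$
Expanding $H_1$ into rows gives $\|U^TH_1\|_*\le\gamma\sum_i\|e_i^TH_1\|_2$. Expanding $H_2$ into columns gives the analogous bound for $\|H_2V\|_*$. Therefore $\|S\|_*\le\|\mathcal N(H)\|_*+\gamma\|H\|_{{\rm rc}*}$, and Lemma B.2 yields
$$\|H\|_{{\rm rc}*}\le\Gamma\big(\|\mathcal N(H)\|_*+2\gamma\|H\|_{{\rm rc}*}\big).$$
Since $\Gamma\gamma=0.011<1/22$, this implies (3.1). □

## Appendix C. Proofs of Theorems 3.5, 3.6, 4.1 and Corollary 3.7

*Proof of Theorem 3.5.* Apply Lemma 3.2 to $H=X-\bar X$. The rescaled matrix $H'$ vanishes on $\Omega$, so (3.1) and (2.1) give
$$f_\theta(X)-f_\theta(\bar X)\ge2\gamma\|H'\|_{{\rm rc}*}\ge2\gamma\min\{\|H\|_F,\gamma\theta\}.$$
For $1\le t\le r$, take $\theta=\sigma_t(\bar X)$. Then $f_\theta(X)\le t\theta+\|X\|_{t,*}$ and $f_\theta(\bar X)=t\theta+\|\bar X\|_{t,*}$, which proves (3.3). For $t=0$, let $\theta\to\infty$. □

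*Proof of Theorem 3.6.* For (a), Theorem 3.5 shows that $\rho:=(\sum_{i>t}\sigma_i^2(X))^{1/2}$ is positive. Put $w_i:=0$ for $0\le i\le t$, and $w_i:=1-\sigma_i(X)/\rho$ for $i>t$. This sequence is nondecreasing, and $w_{t+2}\ge1-1/\sqrt2>1/4$. We have
$$\|X\|_{t,*-F}=\sum_{i\ge1}w_i\sigma_i(X),\qquad\|\bar X\|_{t,*-F}\le\sum_{i\ge1}w_i\sigma_i(\bar X),$$
the latter by Cauchy–Schwarz. Summation by parts gives
$$\|X\|_{t,*-F}-\|\bar X\|_{t,*-F}\ge\sum_{j=0}^{m-1}(w_{j+1}-w_j)\big(\|X\|_{j,*}-\|\bar X\|_{j,*}\big).$$
Every term is nonnegative. For $j\le t+1\le r$, the last factor is at least $2\gamma\min\{\|X-\bar X\|_F,\gamma\sigma_{t+1}(\bar X)\}$ by (3.3). The coefficients of these terms sum to $w_{t+2}$, which proves (a).

For (b), let $(i,j)\notin\Omega$. Every matrix $\bar X+xe_ie_j^T$ is feasible and has rank at most $r+1\le t+1$. Its objective value is therefore zero.

For (c) and (d), take any $X$ and put
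$$E:=\mathcal P_\Omega(X-\bar X),\qquad\Delta:=\min\{\|X-E-\bar X\|_F,\ \gamma\sigma_{t+1}(\bar X)\}.$$
The metric is a difference of two norms dominated by $\|\cdot\|_*$, so it is $2\sqrt m$-Lipschitz in the Frobenius norm. Applying (a) to the completion $X-E$ gives

$$\|X\|_{t,*-F}-\|\bar X\|_{t,*-F}\ge\frac\gamma2\Delta-2\sqrt m\,\|E\|_F.\tag{C.1}$$

Suppose that $X$ is feasible for (1.2) and its objective is at most that of $\bar X$. Then $\|E\|_F\le2\tau$, and (C.1) gives $\Delta\le8\sqrt m\,\tau/\gamma$.

Suppose instead that the objective of $X$ in (1.3) is at most that of $\bar X$. Expanding the square and using (C.1) gives
$$\frac{\lambda\gamma}2\Delta+\frac12\|E\|_F^2\le\kappa\|E\|_F.$$
Hence $\|E\|_F\le2\kappa$ and $\Delta\le\kappa^2/(\lambda\gamma)$.

In either case the hypothesis forces $\Delta<\gamma\sigma_{t+1}(\bar X)$. Thus $\|X-\bar X\|_F\le\|E\|_F+\Delta$, which is the stated bound. The sublevel set under consideration is therefore bounded. It is closed and contains $\bar X$, so a minimizer exists. □

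*Proof of Corollary 3.7.* Let $X\ne\bar X$ be a completion. By Theorem 3.5, there is $\epsilon\in(0,\sigma_r(\bar X)]$ such that the vector
$$y:=(\sigma_1(\bar X),\dots,\sigma_r(\bar X),\epsilon,0,\dots,0)$$
satisfies $\sum_{i>t}\sigma_i(X)\ge\sum_{i>t}y_i$ for all $t\ge0$. Increase $y_1$ until the total sums agree, and call the result $y'$. Then $\sigma(X)$ is majorized by $y'$, so it is a convex combination of permutations of $y'$ [1, Theorem II.1.10]. Consequently,
$$\phi(\sigma(X))\ge\phi(y')\ge\phi(y)\ge\phi(\sigma(\bar X)).$$
The last inequality is strict under (3.4). □

*Proof of Theorem 4.1.* Let $\mathcal P_\Omega(H)=0$. Pinching, (A.2), and (3.1) give
$$\|\bar X+H\|_*-\|\bar X\|_*\ge\|\mathcal N(H)\|_*-\|U^THV\|_*\ge19\gamma\|H\|_{{\rm rc}*}.$$
Since $\langle Y^k,H\rangle\le18\gamma\|H\|_{{\rm rc}*}$, the first claim follows. If $X^k=0$, then $Y^k=0$. If $X^k=\bar X$, then $Y^k=UWV^T$ with $\|W\|_2\le1$, so $\|Y^k\|_{\rm rc}\le\gamma$. The second claim follows by induction. □
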